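\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\KL}{KL}

\title{Hardness of Minimax Portfolio Selection from Posterior Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online portfolio selection asks an investor to compete with the best constant rebalanced portfolio in hindsight. Cover and Ordentlich found the optimal leading term of the regret in 1996, using a Dirichlet$(1/2)$ prior, and the exact minimax regret in 1998. Both of their strategies take time exponential in the number $d$ of assets. Kalai and Vempala then gave a polynomial-time algorithm for the uniform prior, whose regret is about twice as large, and left the Dirichlet$(1/2)$ case open.

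We show that if one-way functions exist, no polynomial-time strategy comes within $d^{1-\eps}$ of the minimax regret. Under the same assumption, none guarantees even a fraction $\exp(-d^{1-\eps})$ of the wealth of the Dirichlet$(\alpha)$ portfolio, for any fixed rational $\alpha<1$. The proof adapts Elder's device of running a posterior mean on data drawn from its own predictions. We find that a nearly minimax strategy must imitate this process, and that the process can be made to invert any circuit. We also prove that posterior sampling in latent Dirichlet allocation is NP-hard for every such $\alpha$, a range left open by Sontag and Roy.
\end{abstract}

\section{Introduction}

The study of universal portfolios began with Cover's discovery \cite{cover} that an investor can compete with hindsight without any statistical assumption on the market. On each day $t=1,\dotsc,T$, she divides her money among $d$ assets according to a probability vector $p_t$. The market then reveals a nonzero vector of returns $r_t$, which we may scale to lie in $[0,1]^d$. Her final wealth, and that of a competitor who rebalances to the same $x$ every day, are
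\[W=\prod_{t=1}^T\langle p_t,r_t\rangle\qquad\text{and}\qquad L(x)=\prod_{t=1}^T\langle x,r_t\rangle.\]
Her \emph{regret} is $\log\max_xL(x)-\log W$.

Cover's strategy treats $L$ as a likelihood and invests in the posterior mean. With the symmetric Dirichlet prior $\Dir(\alpha)=\Dir(\alpha,\dotsc,\alpha)$, it earns $W_\alpha=\E_{x\sim\Dir(\alpha)}L(x)$. The uniform prior $\alpha=1$ has worst-case regret about $(d-1)\log T$, and Cover and Ordentlich \cite{co96} halved this by taking $\alpha=1/2$. They went on to prove \cite{oc98} that the minimax regret is exactly
\begin{equation}\label{minimax}
R^*(d,T)=\log\sum_{z\in[d]^T}\prod_{i=1}^d\left(\frac{n_i}T\right)^{n_i},
\end{equation}
where $n_i$ counts the occurrences of $i$ in $z$. This is also the minimax regret for compressing a string over $d$ letters.

The known implementations of these two optimal strategies take time exponential in $d$. For $\alpha=1$ the posterior is log-concave, and Kalai and Vempala \cite{kv} used this to earn nearly all of $W_1$ in polynomial time. Their method does not reach $\alpha=1/2$. Much faster algorithms have followed \cite{lwz,mr,zak,jog}, all with regret bounds that exceed $R^*$ by at least a constant factor. To our knowledge, it has remained open whether $W_{1/2}$ or $R^*$ can be approached in polynomial time.

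The same question arises for topic models. If assets are topics and $r_t(i)$ is the probability of the $t$th word under topic $i$, then Cover's posterior is that of a document in latent Dirichlet allocation. Sontag and Roy \cite{sr} showed that it can be sampled efficiently for $\alpha\ge1$, and that sampling is NP-hard when $\alpha$ is exponentially small in the size of the instance. This left open every constant $\alpha<1$.

In this paper, we answer these questions negatively. Assuming one-way functions exist, no polynomial-time strategy guarantees regret at most $R^*(d,T)+d^{1-\eps}$, and for $\alpha<1$ none guarantees wealth $\exp(-d^{1-\eps})W_\alpha$ (Corollary \ref{main}). For $\alpha<1$, it is also NP-hard to sample the posterior or to approximate $W_\alpha$ (Theorem \ref{nphard}). The gap in regret is of lower order than $R^*$ itself, and we do not decide whether the leading term $\frac{d-1}2\log T$ alone is attainable.

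The results about strategies do not follow from the hardness of computing the posterior. A strategy need not compute it, and on the special markets produced by a reduction it may well earn far more than $W_\alpha$. We need markets on which the posterior mean is both unbeatable and hard to imitate.

Our starting point is an argument of Elder \cite{elder} from adaptive data analysis. To prove that the beta distribution is subgaussian, he regards it as a posterior and lets it continue to learn, drawing each new observation from its current mean. The resulting martingale converges to a sample from the original distribution. We apply the same procedure to an arbitrary trading strategy, whose wealth then becomes the probability of the data it generates. If its regret is nearly minimax, this process must be close to Elder's, and so it too must reveal a posterior sample. We arrange for that sample to contain a preimage of a one-way function.

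Several other ingredients have precedents. Sampling a posterior through its predictions is developed in \cite{bm,fhw}, and the relation between $\Dir(1/2)$ and minimax coding in \cite{xb}. That one-way functions obstruct the prediction of general samplable sources goes back to \cite{il,bcgl}. Our task is to find such a source inside a market.

In section \ref{track}, we show that a good strategy must imitate the posterior mean. In section \ref{digits}, we show how noisy observations turn a Dirichlet prior with $\alpha<1$ into a hidden random digit, and deduce the NP-hardness results. In section \ref{invert}, we compute with these digits and prove the main result. Section \ref{disc} discusses how sharp the results are, and section \ref{conc} concludes.

\section{Wealth and Posterior Means}\label{track}

Throughout, $\alpha\in(0,1)$ is a fixed rational number, and unspecified constants may depend on it. A strategy is \emph{efficient} if, given $d$, $T$ and rational returns, it outputs rational portfolios in time polynomial in $d$, $T$ and the bit length of the returns. It may use a random seed $\omega$, in which case we judge it by $\E_\omega\log W$ on each fixed market. Our reductions make random choices with rational probabilities, and we ignore the exponentially small error of simulating these with fair bits.

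\begin{prop}\label{facts}We use three known facts about $x\sim\Dir(\alpha)$ and its marginals.
\begin{enumerate}
\item (P\'olya's urn \cite{bm}) If $z_1,z_2,\dotsc$ are independent draws from $x$, then given the first $t$ of them, the next equals $i$ with probability $(\alpha+n_i)/(d\alpha+t)$, the posterior mean of $x_i$.
\item Split the coordinates into blocks of size $k$. The vector of block masses is $\Dir(k\alpha)$, the vector of proportions within each block is $\Dir(\alpha)$, and all of these vectors are independent.
\item (Elder \cite{elder}) A variable $X\sim\Beta(a,b)$ is subgaussian with variance proxy $1/(4(a+b)+2)$. In particular, $\Pr[|X-\E X|\ge t]\le2e^{-2(a+b)t^2}$.
\end{enumerate}
\end{prop}

An \emph{experiment} is a rational stochastic matrix with a row for each asset and a nonzero column for each outcome. A \emph{design} chooses an experiment on each day as a function of the earlier outcomes. Each \emph{transcript} $u$ of outcomes determines a market, in which $r_t$ is the column of the $t$th outcome.

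The columns of an experiment sum to the all-ones vector. Hence any portfolio $p$ gives a probability distribution on its outcomes, assigning $\langle p,r\rangle$ to the column $r$. Multiplying over days, we see that every wealth is a probability distribution on transcripts:
\[P_x(u)=L(x),\qquad P(u)=W_\alpha,\qquad Q_\omega(u)=W.\]
Under $P_x$, each day's outcome comes from the row of an asset drawn from $x$. Under $P$, we first draw $x\sim\Dir(\alpha)$; equivalently, we draw the assets from P\'olya's urn, so $P$ is easy to sample. Under $Q_\omega$, each day's asset is drawn from the strategy's own portfolio. We call this last process \emph{self-play}.

\begin{defn}A strategy \emph{$\Delta$-tracks} $\Dir(\alpha)$ if the following holds for some polynomial $T(d,T_0)\ge T_0$. For every design of length $T_0$ on $d\ge2$ assets, there is a law $\tilde P$ on transcripts, within total variation distance $1/d$ of $P$, such that
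\[\E_\omega\KL(\tilde P\,\|\,Q_\omega)\le\Delta(d).\]
Here $Q_\omega$ is the law of the first $T_0$ days of self-play when the announced horizon is $T(d,T_0)$.\end{defn}

\begin{prop}\label{tracking}Consider a strategy with one of the following guarantees on all markets.
\begin{enumerate}
\item If $\E_\omega\log W\ge\log W_\alpha-\Delta(d)$, then it $\Delta$-tracks $\Dir(\alpha)$.
\item If its expected regret is at most $R^*(d,T)+\Delta(d)$, then it $(\Delta+4)$-tracks $\Dir(1/2)$.
\end{enumerate}\end{prop}

The second hypothesis mentions no prior. The prior appears because the market might continue with a long run of P\'olya's urn, which reveals a Dirichlet sample that the strategy must then compete with. To make this precise, let $U_N(z)$ be the probability of $z\in[d]^N$ under the urn with $\alpha=1/2$, and let
\[A_N=\frac{\Gamma(N+d/2)\,e^N}{2^{d/2}\,\Gamma(d/2)\,N^N}.\]
We need a standard estimate with explicit dependence on $d$, which we prove after the proposition.

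\begin{lem}\label{stirling}Every $z\in[d]^N$ satisfies $\prod_i(n_i/N)^{n_i}\ge A_NU_N(z)$. If $T\ge d^5$, then $R^*(d,T)\le\log A_T+3$.\end{lem}

\begin{proof}[Proof of Proposition \ref{tracking}]
For the first part, take $T=T_0$ and $\tilde P=P$, and average the hypothesis over $u\sim P$.

For the second, extend the design by $N=d^5T_0^2$ days on which the experiment is the identity matrix, and let $T=T_0+N$. A transcript is now a pair $(u,z)$ with $z\in[d]^N$. Write $\hat x=(n_i/N)_i$ for the frequencies of $z$, and define the probability distribution
\[\tilde P(u,z)=U_N(z)P_{\hat x}(u).\]
On the market $(u,z)$, Lemma \ref{stirling} gives $L(\hat x)\ge A_N\tilde P(u,z)$. Since $(\log\Gamma)'(t)\le\log t$, the derivative of $\log A_t$ is at most $d/(2t)$, so $\log A_T\le\log A_N+1$. The regret guarantee and Lemma \ref{stirling} therefore yield
\[\E_\omega\log Q_\omega(u,z)\ge\log L(\hat x)-R^*(d,T)-\Delta\ge\log\tilde P(u,z)-\Delta-4.\]
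Averaging over $\tilde P$ bounds the expected divergence by $\Delta+4$, and discarding $z$ cannot increase it.

It remains to compare the marginal of $u$ with $P$. Generate $z$ by drawing $x\sim\Dir(1/2)$ and sampling from $x$. Then $\E\|x-\hat x\|_1\le\sqrt{d/N}$. Coupling the assets day by day shows that $P_x$ and $P_{\hat x}$ are within total variation distance $T_0\|x-\hat x\|_1$. Hence the marginal is within $T_0\sqrt{d/N}\le1/d$ of $P$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stirling}]
Put $\rho(n)=\sqrt{2\pi}\,n^ne^{-n}/\Gamma(n+\frac12)$. Then $\rho(0)=\sqrt2$, and Stirling's formula gives $1\le\rho(n)\le e^{1/(24n)}$ for $n\ge1$. Thus $1\le\rho(n)\le1+\frac1{n+1}$ for all $n$. From $U_N(z)=\frac{\Gamma(d/2)}{\Gamma(N+d/2)}\prod_i\frac{\Gamma(n_i+1/2)}{\Gamma(1/2)}$ we obtain
\[\prod_i(n_i/N)^{n_i}=A_NU_N(z)\prod_i\rho(n_i),\]
which proves the first claim. By \eqref{minimax}, it also gives
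\[e^{R^*(d,T)}\le A_T\sum_{I\subseteq[d]}\E_{z\sim U_T}\prod_{i\in I}\frac1{n_i+1}.\]

Fix $I$ of size $j$ and condition on $x$. Shifting $n_i$ to $n_i+1$ for $i\in I$ in the multinomial sum shows that
\[\E\Big[\prod_{i\in I}\frac{x_i}{n_i+1}\Bigm|x\Big]\le\frac{T!}{(T+j)!}\le T^{-j}.\]
The conditional expectation of $\prod_{i\in I}(n_i+1)^{-1}$ is at most $1$, hence at most its own fourth root, hence at most $\prod_{i\in I}(Tx_i)^{-1/4}$. Finally,
\[\E\prod_{i\in I}x_i^{-1/4}=\left(\frac{\Gamma(1/4)}{\Gamma(1/2)}\right)^j\frac{\Gamma(d/2)}{\Gamma(d/2-j/4)}\le(3d^{1/4})^j.\]
The sum over $I$ is therefore at most $(1+3(d/T)^{1/4})^d\le e^3$.
\end{proof}

\section{Dirichlet Priors on Indirect Observations}\label{digits}

Direct observations only make a Dirichlet posterior more concentrated. Indirect observations can split it into separate modes when $\alpha<1$, and we now construct an experiment that does so.

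Fix an integer $M\ge\max\{3/(1-\alpha),1/\alpha\}$ and let $k=4M$. A \emph{block} consists of $k$ assets $(a,i)$, arranged in four \emph{groups} $a\in\{0,1,2,3\}$ of size $M$. For a probability vector $y$ on the block, put
\[Y_a=\sum_iy_{a,i},\qquad e_{a,i}=y_{a,i}-Y_a/M.\]
The \emph{symbol experiment} has $k$ outcomes. Asset $(a',i')$ produces symbol $(a,i)$ with probability
\[\frac1k\left(1+\mathbf1_{a=a'}\Big(\mathbf1_{i=i'}-\frac1M\Big)\right),\]
so under $y$ this symbol has probability $(1+e_{a,i})/k$. Call a word of $km$ symbols \emph{balanced} if each symbol occurs exactly $m$ times. The \emph{digit} $D$ of the block is the index of its heaviest group, and its \emph{error} is $\zeta=1-Y_D$.

\begin{lem}\label{digit}There are constants $c,C>0$ such that the following holds for all $m\ge1$. Draw $y\sim\Dir(\alpha)$ and then $km$ independent symbols. The word is balanced with probability at least $cm^{-k}$. Given any particular balanced word, $D$ is uniform and independent of $\zeta$, and $\E\zeta\le Cm^{-1/2}$.\end{lem}

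Informally, a balanced word says that the assets within each group have equal weights. When $\alpha<1$, the most plausible way for $M$ weights to be equal is for all of them to be nearly zero. Three groups take this option, and the word does not say which three.

\begin{proof}
The likelihood of a balanced word is $k^{-km}\Lambda(y)$, where $\Lambda=\prod_{a,i}(1+e_{a,i})^m$. Both $\Lambda$ and the prior are invariant under permutations of the groups, so $D$ is uniform and independent of $\zeta$.

The $e_{a,i}$ sum to zero and lie in $[-\frac12,1]$, where $t-t^2\le\log(1+t)\le t-t^2/4$. Therefore
\[\exp(-m\|e\|_2^2)\le\Lambda\le\exp(-m\|e\|_2^2/4).\]
Write $y_{a,i}=Y_aV_{a,i}$. By Proposition \ref{facts}.2, the vectors $Y\sim\Dir(M\alpha)$ and $V_0,\dotsc,V_3\sim\Dir(\alpha)$ are independent, and $\|e\|_2^2=\sum_aY_a^2\|V_a-\mathbf1/M\|_2^2$. Near the center of its $(M-1)$-dimensional simplex, $V_a$ has a continuous positive density. Consequently
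\[\E\exp\big(-t^2\|V_a-\mathbf1/M\|_2^2\big)\asymp(1+t)^{1-M}\qquad(t\ge0),\]
where $\asymp$ denotes equality up to constant factors.

Set $\delta=m^{-1/2}$. It follows that the density of $Y$ times $\E[\Lambda\mid Y]$ is, up to constant factors,
\[\prod_{a=0}^3g(Y_a),\qquad g(t)=t^{M\alpha-1}(1+t/\delta)^{1-M}.\]
We have $g\asymp\delta^{M-1}$ on $[\frac14,1]$. Substituting $t=\delta t'$ also gives
\[\int_0^{\delta/4}g\asymp\int_0^\infty g\asymp\delta^{M\alpha},\qquad\int_0^\infty tg(t)\,dt\asymp\delta^{M\alpha+1}.\]
These integrals converge at infinity because $M(1-\alpha)>2$. This is the one place where we need $\alpha<1$.

Restricting to $Y_1,Y_2,Y_3\le\delta/4$ shows that $\E\Lambda=\Omega(\delta^{M-1+3M\alpha})$. For an upper bound, split according to the heaviest group, whose mass is at least $\frac14$, and integrate the other three masses over $(0,\infty)$. Since $\zeta$ is their sum, $\E[\zeta\Lambda]=O(\delta^{M+3M\alpha})$. The posterior mean of $\zeta$ is $\E[\zeta\Lambda]/\E\Lambda=O(\delta)$.

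By Stirling's formula, the number of balanced words is $\Omega(k^{km}m^{-(k-1)/2})$. Since $\E\Lambda=\Omega(\delta^k)$, their total probability is $\Omega(m^{-k})$.
\end{proof}

If we may choose the data ourselves, Lemma \ref{digit} already gives hardness. The next reduction follows the familiar pattern of coupling gadgets with several phases along the edges of a graph, as in \cite{sly}.

\begin{thm}\label{nphard}Given a rational market, it is NP-hard to approximate $W_\alpha$ within any constant factor. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs, for every market, a vector $x'$ that can be coupled to a posterior sample $x$ so that $\Pr[\|x-x'\|_1\le1/d]\ge1/2$.\end{thm}

This applies directly to latent Dirichlet allocation. Give the $t$th word probability $r_t(i)/T$ under topic $i$, and put the remaining probability on a word absent from the document.

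\begin{proof}
For some $\gamma>0$, it is NP-hard to estimate the maximum cut of an $n$-vertex cubic graph within $\gamma n$ edges \cite{ak}. Let $\beta=\lceil3/\gamma\rceil$. Use one block for each vertex $b$, with mass $w_b$, group proportions $Y_{b,a}$, digit $D_b$ and error $\zeta_b$. Put $\xi_b=D_b\bmod2$ and $t_b=Y_{b,1}+Y_{b,3}$, so that $|t_b-\xi_b|\le\zeta_b$.

The first part of the market contains, for each block, a balanced word with $m=n^4$, whose columns we extend by zero outside the block. It also contains $n^5$ copies of the indicator vector of each block. Probabilities below refer to the posterior after this part.

The likelihood factors, so $w$ and the proportions in the different blocks remain independent. By Lemma \ref{digit}, $\xi$ is uniform and independent of $w$ and $S=\sum_b\zeta_b$. Moreover,
\[\E S=O(1/n),\qquad\E e^{12\beta S}\le\prod_b(1+e^{12\beta}\E\zeta_b)=O(1).\]
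Each $w_b$ is beta distributed with mean $1/n$ and parameter sum at least $n^6$. By Proposition \ref{facts}.3, the event $\mathcal G$ that $|nw_b-1|\le1/n$ for all $b$ fails with probability at most $2ne^{-2n^2}$.

The second part contains, for each edge $bb'$, $\beta$ copies each of two vectors supported on these two blocks. One equals $\frac34$ on the odd groups and $\frac14$ on the even groups, and the other is the reverse. Let $F$ be the likelihood of these $3\beta n$ days, with each factor multiplied by $n$. On $\mathcal G$, up to relative error $1/n$, the two factors for an edge are
\[\frac{1+t_b+t_{b'}}2\qquad\text{and}\qquad\frac{3-t_b-t_{b'}}2.\]
Their logarithms are $1$-Lipschitz in each variable. At $t=\xi$, their product is $1$ if $\xi$ cuts the edge and $\frac34$ otherwise. Let $\kappa(\xi)=(3/4)^{\beta\nu(\xi)}$, where $\nu(\xi)$ counts the uncut edges. Then
\[|\log F-\log\kappa(\xi)|\le6\beta S+O(1)\qquad\text{on }\mathcal G.\]
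Since $F\le n^{3\beta n}$ everywhere, the complement of $\mathcal G$ contributes $o(\kappa(\xi))$ to $\E[F\mid\xi]$. By Cauchy--Schwarz, so does the event $S>\frac14$. The bounds on $S$ now give $\E[F\mid\xi]\asymp\kappa(\xi)$, uniformly in $\xi$.

Thus $\E F\asymp2^{-n}\sum_\xi\kappa(\xi)$. Apart from the known factor $n^{3\beta n}$, this is the ratio of $W_\alpha$ for the whole market to $W_\alpha$ for its first part. A constant-factor approximation determines $\min\nu$ within $n\log2/(\beta\log\frac43)+O(1)$, which is less than $\gamma n$ for large $n$. This proves the first claim.

Under the final posterior, $\nu(\xi)>\min\nu+\gamma n$ with probability $O(2^n(3/4)^{\beta\gamma n})=o(1)$. With probability $1-o(1)$ we also have $\mathcal G$ and $S\le\frac14$, so each heaviest group leads the other groups in its block by at least $1/(4n)>1/d$. Then $\xi$ can be read from any $x'$ within $1/d$ of $x$. Repeating the sampler and keeping the best cut would place NP in BPP, which implies $\mathrm{NP}=\mathrm{RP}$.
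\end{proof}

\section{Efficient Strategies on Dirichlet Markets}\label{invert}

The markets above have exponentially small probability under $P$, so tracking says nothing about them. We now build a hard problem out of typical transcripts. The \emph{size} $s$ of a Boolean circuit $f$ is its total number of inputs, outputs and gates, where each gate has two inputs.

\begin{thm}\label{inversion}There is a polynomial $d_0=d_0(s)\ge s$ with the following property. Suppose that an efficient strategy $\Delta$-tracks $\Dir(\alpha)$. Then a randomized algorithm, given a circuit $f$ of size $s$, an integer $K\ge1$, and $f(\xi)$ for a uniformly random input $\xi$, runs in time polynomial in $s$ and $K$ and finds a preimage of $f(\xi)$ with probability at least
\[1-O(1/s)-\sqrt{\frac{\Delta(Kd_0)}{2K}}.\]\end{thm}

Our main result follows quickly. Recall that a polynomial-time function is \emph{one-way} if every randomized polynomial-time algorithm finds a preimage of its value at a random input with only negligible probability.

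\begin{cor}\label{main}Suppose that one-way functions exist, and let $\eps>0$.
\begin{enumerate}
\item No efficient strategy has expected regret at most $R^*(d,T)+d^{1-\eps}$ on all markets.
\item For each rational $\alpha\in(0,1)$, no efficient strategy has $\E_\omega\log W\ge\log W_\alpha-d^{1-\eps}$ on all markets.
\end{enumerate}\end{cor}
\begin{proof}
By Proposition \ref{tracking}, either strategy would track a Dirichlet prior of parameter less than $1$, with $\Delta(d)=d^{1-\eps}+4$. For $K=d_0^{\lceil2/\eps\rceil}$ we have $\Delta(Kd_0)/K\le d_0K^{-\eps}+4/K\to0$. Theorem \ref{inversion}, applied to the circuits for a one-way function, would then invert it in polynomial time with probability tending to $1$.
\end{proof}

\subsection{Computing with Sums of Digits}

Experiments are linear in $x$, so we first evaluate $f$ using only sums. Let $D_1,D_2,\dotsc$ be hidden independent uniform digits in $\{0,1,2,3\}$. A \emph{query} asks for
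\[\phi(D)=\sum_j\phi_j(D_j),\]
where the $\phi_j$ take nonnegative integer values and $\sum_j\max\phi_j\le5s^2$. Let $h=\lceil\log_2s\rceil$, so that $s^2\le4^h<4s^2$.

The following protocol represents each wire of the circuit as a known function of one digit. It masks the inputs of each gate with randomness prepared in advance, in the manner of Beaver \cite{beaver}. Each input bit $\xi_j$ is the parity of its own digit.
\begin{enumerate}
\item \emph{Gates.} For each gate in order, with incoming values $a$ and $a'$, take $h$ fresh digits. Let $Z\in\{0,\dotsc,4^h-1\}$ be the number they spell in base $4$, and query $\sigma=a+2a'+Z$. If $D_*$ is the least significant digit of $Z$, then $a+2a'=(\sigma-D_*)\bmod4$. The value of the gate is now a known function of $D_*$.
\item \emph{Outputs.} Query each output wire, obtaining $f(\xi)$.
\item \emph{Readout.} Query each input wire, obtaining $\xi$.
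\end{enumerate}
This makes $s$ queries and uses $q\le s^2$ digits.

Given $\xi$, the gate answers are independent, and each is a uniform element of $\{0,\dotsc,4^h-1\}$ shifted by at most $3$. Hence replacing them with unshifted uniform elements, independent of $\xi$, changes the joint law of $\xi$ and all the answers by at most
\begin{equation}\label{mask}3s/4^h\le3/s\end{equation}
in total variation.

\subsection{The Market}

Balanced words are only polynomially rare, so we can try many blocks and keep those that succeed. (Preparing gadgets by trial and selection before a computation begins is also the approach of \cite{klm} to optical quantum computing.) Set
\[m=s^{16},\quad d_0=ks^3m^k,\quad d=Kd_0,\quad T_1=d^{11},\quad\lambda=\frac1{40s^2T_1},\quad J=\frac s{\lambda^2}.\]
Divide the $d$ assets into $K$ \emph{sectors}, each with $s^3m^k$ blocks. We may assume that $s$ is large.

The design begins with $T_1$ days of \emph{screening}. Each outcome names the block of the sampled asset. The first $km$ times that a block is named, the outcome also includes the result of the symbol experiment. Call a block \emph{usable} if it has displayed a complete balanced word. If block $b$ was named $N_b$ times, put
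\[\hat w_b=\frac{k\alpha+N_b}{d\alpha+T_1}\ge\frac1{2T_1}.\]

Next, each sector in turn receives $sJ$ days whose outcomes are heads or tails. If it has fewer than $q$ usable blocks, every asset produces a fair coin on these days. Otherwise, we run the protocol on the digits of its first $q$ usable blocks $b_1,\dotsc,b_q$. To ask a query $\phi$, repeat the following experiment $J$ times. An asset in group $a$ of block $b_j$ produces heads with probability
\[\frac12+\frac{\lambda\phi_j(a)}{\hat w_{b_j}}\in\left[\frac12,\frac34\right],\]
and every other asset produces a fair coin. If a fraction $\pi$ of these tosses are heads, the \emph{decoded answer} is the integer nearest to $(\pi-\frac12)/\lambda$. Later queries use the decoded answers.

This design can be computed in time polynomial in $s$ and $K$. We compare it with an \emph{ideal run}, in which the protocol is executed on uniform digits and each answer $\sigma$ is reported as $J$ independent tosses with heads probability $\frac12+\lambda\sigma$. By Hoeffding's inequality, all the answers in an ideal run are decoded correctly except with probability
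\begin{equation}\label{decode}2se^{-J\lambda^2/2}=2se^{-s/2}.\end{equation}

\begin{lem}\label{ideal}Fix a sector, and let $u$ be the transcript before its turn. Under $P$, the joint law of $u$ and the outcomes of this sector is within total variation distance $O(1/s)$ of the law of $u$ followed by an independent ideal run.\end{lem}
\begin{proof}
Let $w$ be the vector of block masses of $x$, and $y_b$ the proportions in block $b$. The screening likelihood is $\prod_bw_b^{N_b}$ times a product of functions of the individual $y_b$. Given the screening transcript, $w$ and the $y_b$ are therefore independent. Each $w_b$ is beta distributed with mean $\hat w_b$ and parameter sum $d\alpha+T_1$, and each usable block has the posterior described in Lemma \ref{digit}.

We first bound the probabilities of three bad events.

\emph{Some mass is poorly estimated.} Since $k\alpha\ge1$, the prior law of $w_b$ stochastically dominates $\Beta(1,d)$, so $\Pr[\min_bw_b<d^{-3}]\le1/d$. By Proposition \ref{facts}.3, $\Pr[\max_b|w_b-\hat w_b|>d^{-5}]\le2de^{-2d}$. Outside these events, every block satisfies
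\[|w_b/\hat w_b-1|\le2d^{-2}\le s^{-5},\qquad N_b\ge d^8/2-k\ge km.\]

\emph{There are too few usable blocks.} Imagine that each block's word is drawn before screening begins. These words are independently balanced with probability at least $cm^{-k}$, so the sector has at least $cs^3$ balanced words in expectation. By Chebyshev's inequality, it has fewer than $q\le s^2$ with probability $O(s^{-3})$. When every $N_b\ge km$, all the words are displayed in full.

\emph{Some chosen block has a large error.} By Lemma \ref{digit} and Markov's inequality, some $\zeta_{b_j}$ exceeds $s^{-5}$ with probability at most $q\cdot Cs^{-8}\cdot s^5\le C/s$.

Now condition on any $x$ and $u$ for which none of these occurs, and let $D$ be the digits of the chosen blocks. For any query $\phi$, the probability of heads is $\frac12+\lambda\Phi$, where
\[\Phi=\sum_j\frac{w_{b_j}}{\hat w_{b_j}}\sum_aY_{b_j,a}\,\phi_j(a).\]
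This is close to the intended answer:
\[|\Phi-\phi(D)|\le\sum_j(\max\phi_j)\left(\Big|\frac{w_{b_j}}{\hat w_{b_j}}-1\Big|+\zeta_{b_j}\right)\le10s^{-3}\le s^{-2}.\]
Consider the modified process that uses $\phi(D)$ in place of $\Phi$. Its heads probabilities lie in $[\frac12,\frac34]$, so the divergence of each true toss from the modified toss is at most $\frac{16}3\lambda^2s^{-4}$. Over $sJ$ tosses this totals $\frac{16}3s^{-2}$. By Pinsker's inequality, the two processes are within total variation distance $2/s$.

Define the modified process on the bad events by the same rule, using fresh uniform digits if there are too few usable blocks. Given the screening transcript, $D$ is uniform. It remains uniform given all of $u$, because the outcomes of earlier sectors depend on $x$ only through $w$ and the proportions in their own blocks. Hence the modified process is independent of $u$. It can be coupled to agree with an ideal run until the first decoding error, and \eqref{decode} completes the proof.
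\end{proof}

\subsection{Inversion by Self-Play}

\begin{proof}[Proof of Theorem \ref{inversion}]
Given $v=f(\xi)$, the algorithm proceeds as follows.
\begin{enumerate}
\item Choose a uniformly random sector $i$ and a seed $\omega$. Use P\'olya's urn to sample from $P$ the transcript before sector $i$.
\item Choose the gate answers independently and uniformly from $\{0,\dotsc,4^h-1\}$, and take the output answers from $v$. Report each of these answers by $J$ coin tosses, as in an ideal run.
\item Show the resulting market to the strategy, and continue by self-play through the readout of sector $i$. Return the decoded input.
\end{enumerate}
The running time is polynomial in $s$ and $K$.

Let $\mathcal A_i$ be the event that the decoded input of sector $i$ is a bit string which $f$ maps to the decoded output. By Lemma \ref{ideal} and \eqref{decode}, $P(\mathcal A_i)\ge1-O(1/s)$. The same holds for the law $\tilde P$ in the definition of tracking.

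Let $\tilde P_i$ be the law under $\tilde P$ of the transcript through sector $i$. Let $H_{i,\omega}$ be the law that follows $\tilde P$ until the readout of sector $i$, and uses self-play for that readout. The chain rule writes $\KL(\tilde P\,\|\,Q_\omega)$ as a sum of nonnegative terms, one for each day. The terms for this readout add up to $\KL(\tilde P_i\,\|\,H_{i,\omega})$. Since the $K$ readouts are disjoint,
\[\E_{i,\omega}\KL(\tilde P_i\,\|\,H_{i,\omega})\le\frac{\Delta(d)}K.\]
Pinsker's and Jensen's inequalities now give
\[\E_{i,\omega}H_{i,\omega}(\mathcal A_i)\ge1-O(1/s)-\sqrt{\frac{\Delta(d)}{2K}}.\]

The algorithm differs from $H_{i,\omega}$ only in the law of the transcript before the readout. By \eqref{mask} and Lemma \ref{ideal}, the law produced by its first two steps is within $O(1/s)$ of the corresponding marginal of $P$, and hence of $\tilde P$. So the same lower bound holds for the probability of $\mathcal A_i$ in the algorithm. Finally, by \eqref{decode}, the decoded output equals $v$ except with probability $O(1/s)$. When it does and $\mathcal A_i$ occurs, the algorithm returns a preimage of $v$.
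\end{proof}

\section{Discussion}\label{disc}

We first locate the boundary of the hard cases, and then consider the size of the gap.

\subsection{Neighboring Easy Problems}

The condition $\alpha<1$ cannot be relaxed. The algorithm of \cite{kv} earns a constant fraction of $W_1$ with high probability, and this converts to a guarantee in our sense. Indeed, give weight $1/(2T)$ each day to the uniform portfolio. This costs at most a factor of $2$ in wealth and caps the regret at $T\log(2dT)$. A polynomially small failure probability then gives $\E_\omega\log W\ge\log W_1-O(1)$. The same conversion shows that Corollary \ref{main} also excludes strategies that meet its bounds with arbitrarily small inverse-polynomial failure probability.

Indirect observations are also essential. If every $r_t$ is a coordinate vector, as in data compression, the minimax predictions are ratios of sums of the form
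\[\sum_{j_1+\dotsb+j_d=T-t}\binom{T-t}{j_1,\dotsc,j_d}\prod_i(n_i+j_i)^{n_i+j_i}.\]
These are $d$-fold convolutions and can be computed in polynomial time. Thus compression and portfolio selection have the same minimax regret, but if one-way functions exist, it is efficiently attainable only for compression.

\subsection{The Size of the Gap}

A stronger assumption gives a gap closer to $d$.

\begin{cor}Suppose that for some $\gamma>0$, a polynomial-time function on $n$ bits is one-way against algorithms running in time $2^{n^\gamma}$. Then Corollary \ref{main} holds with $d/(\log d)^C$ in place of $d^{1-\eps}$, for some constant $C$.\end{cor}
\begin{proof}Take $K=2^{\lceil n^{\gamma/2}\rceil}$ in Theorem \ref{inversion}. The running time is $2^{O(n^{\gamma/2})}$. Since $d_0$ is polynomial in $n$, we have $\Delta(Kd_0)/K\le d_0/(\log K)^C+4/K\to0$ once $C$ is large enough.\end{proof}

Up to the logarithmic factor, this is the limit of arguments through tracking. Dirichlet vectors are normalized vectors of independent gamma variables, so $\KL(\Dir(\alpha)\,\|\,\Dir(1))=O(d)$ by the data processing inequality. The same bound then holds for the transcripts of any design. Hence the efficient strategy for the uniform prior $O(d)$-tracks $\Dir(\alpha)$.

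\section{Conclusion}\label{conc}

We have shown that, if one-way functions exist, the two optimal strategies of Cover and Ordentlich have no efficient substitutes (Corollary \ref{main}). We have also shown that $\alpha=1$ is the threshold for efficient inference with a Dirichlet prior on mixture weights (Theorem \ref{nphard}).

Two tools may be useful elsewhere. Proposition \ref{tracking} uses the urn martingale to turn a worst-case regret guarantee into a statement about Bayesian prediction, after which self-play turns a predictor into a sampler. Lemma \ref{digit} extracts discrete secrets from a continuous prior with polynomial success probability, which is what allows the reduction to use typical data.

The main remaining question is whether an efficient strategy can achieve regret $R^*(d,T)+O(d)$, or even the leading term $\frac{d-1}2\log T$. For topic models, our typical markets rely on choosing experiments adaptively. We do not know whether inference stays hard on a typical document drawn from a single fixed topic matrix.

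\begin{thebibliography}{99}
\bibitem{ak} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237, 2000.
\bibitem{beaver} D. Beaver. Efficient multiparty protocols using circuit randomization. In \emph{CRYPTO}, 1991.
\bibitem{bcgl} S. Ben-David, B. Chor, O. Goldreich and M. Luby. On the theory of average case complexity. \emph{Journal of Computer and System Sciences}, 44, 1992.
\bibitem{bm} D. Blackwell and J. B. MacQueen. Ferguson distributions via P\'olya urn schemes. \emph{Annals of Statistics}, 1, 1973.
\bibitem{cover} T. M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1, 1991.
\bibitem{co96} T. M. Cover and E. Ordentlich. Universal portfolios with side information. \emph{IEEE Transactions on Information Theory}, 42, 1996.
\bibitem{elder} S. Elder. Bayesian adaptive data analysis guarantees from subgaussianity. arXiv preprint, 2016.
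\bibitem{fhw} E. Fong, C. Holmes and S. G. Walker. Martingale posterior distributions. \emph{Journal of the Royal Statistical Society, Series B}, 85, 2023.
\bibitem{il} R. Impagliazzo and L. A. Levin. No better ways to generate hard NP instances than picking uniformly at random. In \emph{FOCS}, 1990.
\bibitem{jog} R. J\'ez\'equel, D. M. Ostrovskii and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv preprint, 2022.
\bibitem{kv} A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. \emph{Journal of Machine Learning Research}, 3, 2002.
\bibitem{klm} E. Knill, R. Laflamme and G. J. Milburn. A scheme for efficient quantum computation with linear optics. \emph{Nature}, 409, 2001.
\bibitem{lwz} H. Luo, C.-Y. Wei and K. Zheng. Efficient online portfolio with logarithmic regret. In \emph{NeurIPS}, 2018.
\bibitem{mr} Z. Mhammedi and A. Rakhlin. Damped online Newton step for portfolio selection. In \emph{COLT}, 2022.
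\bibitem{oc98} E. Ordentlich and T. M. Cover. The cost of achieving the best portfolio in hindsight. \emph{Mathematics of Operations Research}, 23, 1998.
\bibitem{sly} A. Sly. Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.
\bibitem{sr} D. Sontag and D. M. Roy. Complexity of inference in latent Dirichlet allocation. In \emph{NIPS}, 2011.
\bibitem{xb} Q. Xie and A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. \emph{IEEE Transactions on Information Theory}, 46, 2000.
\bibitem{zak} J. Zimmert, N. Agarwal and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. In \emph{COLT}, 2022.
\end{thebibliography}

\end{document}
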